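# A Short Proof of the Block Rank-Revealing QR Bounds for Nullvectors with Small Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, with smaller constants, of the singular value bounds of Bischof and Hansen for their block rank-revealing QR algorithm. The bounds follow from one splitting of the triangular factor, without Chan's theorem on the unblocked algorithm. Like the original analysis, we assume exact arithmetic and exact condition estimates. We also require the stored nullvectors to have small residuals, a condition that the original proof uses without stating it. A $3\times 3$ example shows that both of the published bounds can fail without this condition. For every completed run of the published algorithm we prove the bounds with an explicit extra factor, and we describe a small change to the algorithm after which they hold as published.

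**Key words.** rank-revealing QR factorization, block algorithm, approximate nullspace.

**AMS subject classification.** 65F25, 15A18.

## 1 Introduction

A rank-revealing QR (RRQR) factorization separates the large singular values of a matrix from the small ones by reordering its columns. Let $A$ be a real $m\times n$ matrix, $m\ge n$, with singular values $\sigma_1\ge\dots\ge\sigma_n$. Its numerical rank is the number of singular values above a threshold $\tau$. Consider a factorization

$$
AP=QR=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix}, \tag{1}
$$

where $P$ is a permutation, $Q^TQ=I$, and $R$ is upper triangular. The blocks $R_{11}$ and $R_{22}$ have orders $r\geq1$ and $p=n-r\geq1$. We write $\|\cdot\|$ for the 2-norm and $\delta_k$ for the smallest singular value of $R(1{:}k,1{:}k)$. The aim is to have $\delta_r$ close to $\sigma_r$ and $\|R_{22}\|$ close to $\sigma_{r+1}$.

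Foster [7] and Chan [3] choose $P$ with the help of one approximate nullvector at a time. The block algorithm of Bischof and Hansen [2] uses several at once. It stops with $\delta_r>\tau$ and with an $n\times p$ matrix $W$ of approximate nullvectors of unit length. Let $W_2$ be the bottom $p\times p$ block of $W$. The main theorem of [2], Theorem 5, asserts that

$$
\frac{\sigma_r}{3(p+1)\,\|W_2^{-1}\|}\le\delta_r\le\sigma_r \tag{2}
$$

and

$$
\sigma_{r+1}\le\|R_{22}\|\le\sigma_{r+1}\sqrt p\,\|W_2^{-1}\|. \tag{3}
$$

Its companion, Theorem 4 of [2], concerns the diagonal blocks $Z^{(J)},\dots,Z^{(1)}$ of $W_2$, of orders $p_J,\dots,p_1$. It states that

$$
\|W_2^{-1}\|\le\prod_{j=1}^{J-1}(\sqrt{p_j}+2)\;\prod_{j=1}^{J}\|(Z^{(j)})^{-1}\|. \tag{4}
$$

In [2], the bound (3) is quoted from Chan [3, Theorem 3.1]. For (2), the authors enlarge $W$ by a fictitious extra step, apply Chan's theorem again, and estimate the inverse of the enlarged block. Chan's theorem, however, concerns the unblocked algorithm, whose nullvectors satisfy the *residual condition*

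$$
\eta\le\min\{\tau,\sigma_{r+1}\},\qquad\text{where}\quad\eta\equiv\max_{1\le i\le p}\|R\,W(:,i)\|. \tag{5}
$$

The block algorithm rotates and rescales its nullvectors, and this can destroy (5). In fact, (2) and (3) are false for some runs of the published algorithm, so they cannot be proved without a hypothesis.

We prove a pair of bounds that hold for every value of $\eta$. Under (5) they give (3), and they give (2) with $2\sqrt p$ in place of $3(p+1)$. The argument needs no extra step, no form of Chan's theorem, and no triangular structure in $W$. The one lemma it uses also gives (4), with $\sqrt{p_j+1}$ in place of $\sqrt{p_j}+2$.

The ingredients are familiar. The estimate $\|R_{22}\|\le\|RW\|\,\|W_2^{-1}\|$ belongs to the analysis of the unblocked algorithm (see [3] and [2, Lemma 1]), and we rederive it in the usual way. Our Lemma 1 is a case of the classical fact that a nontrivial projector and its complement have equal norms [12], which is used in a similar way for empirical interpolation [4, 11]. Bounds like (2) and (3) in terms of *exact* singular vectors are due to Golub, Klema and Stewart [8] and to Hong and Pan [10]. For recent work on such bounds and on pivoting, see [1, 5, 6]. The matrix $G$ in the proof of Theorem 5 adapts a scaling device of Gu and Eisenstat [9]. To our knowledge, the direct proofs of (2) and (4) and the treatment of the residual condition are new.

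Section 2 recalls the algorithm, and Section 3 contains the whole proof of (2)–(4) under (5). Section 4 shows how to enforce (5) and what remains true without it. Section 5 gives the counterexample, and Section 6 concludes.

## 2 The Block Algorithm

As in [2], we ignore rounding errors and treat the output of the condition estimator as exact. Thus $y_k$ denotes a unit vector that minimizes $\|Ry\|$ among unit vectors supported in the first $k$ positions. We have $\|Ry_k\|=\delta_k$ and $\delta_1\ge\delta_2\ge\cdots$. Vectors are padded with zeros where needed.

Fix a threshold $\rho>0$, called $\rho_Z$ in [2]. Start from any factorization $AP=QR$, with $\ell=n$ and $W$ empty, and repeat the following steps.

1. Let $\tilde r$ be the number of indices $k\le\ell$ with $\delta_k>\tau$. If $\tilde r=\ell$, stop and put $r=\ell$.
2. Form the $\ell\times(\ell-\tilde r)$ matrix $Y=(y_{\tilde r+1},\dots,y_\ell)$.
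3. Factor $\Pi Y=ZH$, where $\Pi$ is a permutation, $H$ is orthogonal, and the bottom square block of $Z$ is upper triangular. Let $b\ge1$ be the order of the largest trailing square block of $Z$ whose smallest singular value is at least $\rho$.
4. Reorder the first $\ell$ columns of $AP$ and the first $\ell$ rows of $W$ according to $\Pi$, and update the QR factorization.
5. Normalize the last $b$ columns of $Z$, attach them on the left of $W$, and decrease $\ell$ by $b$.

Since $Y$ has unit columns, one of its rows has norm at least $1/\sqrt n$. If $\Pi$ moves this row to the bottom, its norm becomes the modulus of the last entry of $Z$. Hence step 3 can always be carried out when $\rho\le1/\sqrt n$, and the algorithm then stops after $J\le p$ block steps. For larger $\rho$, our results apply to every run that completes.

At termination, $W_2$ is block upper triangular, with one nonsingular diagonal block $Z^{(j)}$ for each block step. The residual $\|Rw\|=\|APw\|$ of a stored column $w$ never changes, because step 4 leaves $Pw$ fixed.

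## 3 Proof of the Bounds

The only fact about singular values that we use is the Eckart–Young characterization

$$
\sigma_i(X)=\min\{\|X-B\|:\operatorname{rank}B<i\}.
$$

If $B$ attains this minimum, then approximating $XL+F$ by $BL$ shows that

$$
\sigma_i(XL+F)\le\sigma_i(X)\,\|L\|+\|F\|. \tag{6}
$$

In particular, $\delta_k\le\sigma_k$: take $X=R$ and $F=0$, and let $L$ select the first $k$ columns.

**Lemma 1** *Let $W=\begin{pmatrix}W_1\\W_2\end{pmatrix}$ have $p$ columns of norm at most one, with $W_2$ square and nonsingular. Then*

$$
\|(I,\,-W_1W_2^{-1})\|=\|WW_2^{-1}\|\le\sqrt p\,\|W_2^{-1}\|.
$$

**Proof.** With $K=W_1W_2^{-1}$, the squares of the first two norms are $\|I+KK^T\|$ and $\|I+K^TK\|$. Both equal $1+\|K\|^2$. The inequality follows from $\|W\|\le\|W\|_F\le\sqrt p$. □

We first obtain (4).

**Theorem 2** *Let $W_2$ be block upper triangular, with columns of norm at most one and nonsingular diagonal blocks $Z^{(J)},\dots,Z^{(1)}$ of orders $p_J,\dots,p_1$. Then*

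$$
\|W_2^{-1}\|\le\prod_{j=1}^{J-1}\sqrt{p_j+1}\;\prod_{j=1}^{J}\|(Z^{(j)})^{-1}\|.
$$

**Proof.** The case $J=1$ is trivial. Otherwise write $W_2=\begin{pmatrix}T&B\\0&C\end{pmatrix}$ with $C=Z^{(1)}$. The block rows of $W_2^{-1}$ are $T^{-1}(I,\,-BC^{-1})$ and $(0,\,C^{-1})$. Lemma 1, applied to the last $p_1$ columns of $W_2$, gives

$$
\|W_2^{-1}\|^2\le\bigl(p_1\|T^{-1}\|^2+1\bigr)\|C^{-1}\|^2\le(p_1+1)\,\|T^{-1}\|^2\,\|C^{-1}\|^2 .
$$

Here $\|T^{-1}\|\ge1$ because the columns of $T$ have norm at most one. Now apply induction to $T$. □

The next theorem is the main result.

**Theorem 3** *Let (1) be any QR factorization of a column permutation of $A$, and let $W$ be any $n\times p$ matrix as in Lemma 1. Let $\eta$ be the largest column norm of $RW$, and put $\kappa=\sqrt p\,\|W_2^{-1}\|$. Then*

$$
\delta_r\le\sigma_r\le\kappa\,(\delta_r+\eta)\qquad\text{and}\qquad\sigma_{r+1}\le\|R_{22}\|\le\kappa\,\eta. \tag{7}
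$$

*Consequently, at the termination of the block algorithm:*

- *if $\eta\le\tau$, then (2) holds, even with $2\sqrt p$ in place of $3(p+1)$;*
- *if $\eta\le\sigma_{r+1}$, then (3) holds.*

**Proof.** Put $E=RWW_2^{-1}$, so that $\|E\|\le\|RW\|_F\|W_2^{-1}\|\le\kappa\eta$. Block multiplication gives

$$
E=\begin{pmatrix}R_{11}W_1W_2^{-1}+R_{12}\\R_{22}\end{pmatrix},
\qquad\text{so}\qquad
R=\begin{pmatrix}R_{11}\\0\end{pmatrix}(I,\,-W_1W_2^{-1})+(0,\,E). \tag{8}
$$

The first identity gives $\|R_{22}\|\le\kappa\eta$. The second, with (6) and Lemma 1, gives $\sigma_r\le\kappa\delta_r+\kappa\eta$. We have already seen that $\delta_r\le\sigma_r$. Finally, $\sigma_{r+1}\le\|R_{22}\|$ because setting $R_{22}$ to zero in $R$ leaves a matrix of rank at most $r$.

The two consequences follow from (7), since $\tau<\delta_r$ at termination. □

## 4 The Residual Condition

This section and the next concern the hypothesis (5), and are not needed for the proof above.

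One can enforce (5) by storing the nullvectors without rotating them. Replace step 3 by the following step.

> 3′. Choose $\Pi$ and $b\ge1$ so that the trailing $b\times b$ block of $\Pi Y$ has smallest singular value at least $\rho$, and put $Z=\Pi Y$.

If $\rho\le1/\sqrt n$, moving the entry of $y_\ell$ of largest modulus to the bottom always permits $b=1$. That choice is the step of Foster and Chan. When $b=\ell-\tilde r$, the tests in steps 3 and 3′ agree. For smaller $b$ the new test is stricter, and we have not studied its effect on block sizes in practice.

**Corollary 4** *Every completed run of the algorithm with step 3′ satisfies (5), and hence (2)–(4) with the constants of Theorems 2 and 3.*

**Proof.** Each stored column is a permuted $y_k$ with $k>r$. Its residual is the value that $\delta_k$ had when $y_k$ was computed. This value is at most $\tau$ by step 1, and it is at most $\sigma_k\le\sigma_{r+1}$. The matrix $W_2$ is still block upper triangular with nonsingular diagonal blocks, so both theorems apply. □

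The unmodified algorithm satisfies bounds of the same form, with an additional factor.

**Theorem 5** *For every completed run of the algorithm of Section 2, with $\kappa=\sqrt p\,\|W_2^{-1}\|$ and $\mu=(1+\sqrt{2n}/\rho)\,\kappa$,*

$$
\sigma_r/\mu\le\delta_r\le\sigma_r\qquad\text{and}\qquad\sigma_{r+1}\le\|R_{22}\|\le\mu\,\sigma_{r+1}.
$$

*If $A$ has no singular value in $(\tau,\mu\tau]$, then $r$ is its numerical rank.*

**Proof.** A stored column has the form $z/\|z\|$, where $z=\Pi Yh$ and $\|h\|=1$. We have $\|z\|\ge\rho$, because $z$ contains a column of the block accepted in step 3. The residual of $z$ is at most $\sqrt n\,\tau$, because $Y$ has at most $n$ columns, each with residual at most $\tau$. Thus

$$
\eta\le\sqrt n\,\tau/\rho<\sqrt n\,\delta_r/\rho. \tag{9}
$$

With (7), this gives $\sigma_r\le\mu\delta_r$ and $\sigma_{r+1}\le\mu\tau$. Since $\sigma_r\ge\delta_r>\tau$, the statement about the rank follows.

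It remains to bound $\theta=\|R_{22}\|$ from above. Let $E_1$ be the top block of $E$ in (8), and put

$$
G=(0,\,WW_2^{-1})+\begin{pmatrix}R_{11}^{-1}\\0\end{pmatrix}(\theta I,\,-E_1),
\qquad\text{so that}\qquad
RG=\begin{pmatrix}\theta I&0\\0&R_{22}\end{pmatrix}.
$$

Both $\theta$ and $\|E_1\|$ are at most $\kappa\eta$. Lemma 1 and (9) therefore give $\|G\|\le\kappa+\sqrt2\,\kappa\eta/\delta_r\le\mu$. By (6), $\theta=\sigma_{r+1}(RG)\le\mu\,\sigma_{r+1}$. □

## 5 A Counterexample

We now show that the algorithm of Section 2 can violate each of (2) and (3). Let $t\ge20$ and $\tau=3/2$, and start from $P=I$ with

$$
A=\begin{pmatrix}2&0&0\\0&1&t\\0&1&-1/t\end{pmatrix}.
$$

The rows are orthogonal, so $\sigma_1=\sqrt{t^2+1}$, $\sigma_2=2$ and $\sigma_3=\sqrt{1+t^{-2}}$. Put $c=t/\sigma_1$ and $s=1/\sigma_1$. Initially $\delta_1=2$ and $\delta_2=\sqrt2$, so $\tilde r=1$.

Pivoting on the largest row of $Y$ exchanges rows 2 and 3. Up to the signs of their columns,

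$$
Y=\begin{pmatrix}0&0\\1&c\\0&-s\end{pmatrix},\qquad
Z=\frac1{\sqrt{1+c^2}}\begin{pmatrix}0&0\\s&-sc\\0&1+c^2\end{pmatrix}.
$$

The normalized columns of $Z$ are $(0,1,0)^T$ and $(0,-\sin\phi,\cos\phi)^T$, where

$$
\tan\phi=\frac{t}{2t^2+1}<\frac1{2t}.
$$

The trailing $2\times2$ block of $Z$ has the same smallest singular value as $Y$, namely $\sqrt{1-c}$. For $t=20$ this is about $0.035$, so $\rho=1/10$ and $\rho=1/100$ lead to the following two cases, respectively.

**Failure of (3).** If $\sqrt{1-c}<\rho\le1$, then $b=1$. The two leading columns of the new $AP$ are orthogonal, with norms $2$ and $\sqrt{t^2+t^{-2}}$. The algorithm therefore stops with $r=2$ and $p=1$. From $|\det R|=\sigma_1\sigma_2\sigma_3$ we get

$$
\frac{\|R_{22}\|^2}{\sigma_3^2}=\frac{t^2+1}{t^2+t^{-2}}=1+\frac{t^2-1}{t^4+1}>1+\frac1{4t^2}>1+\tan^2\phi=\|W_2^{-1}\|^2 .
$$

This contradicts (3), although by a small margin.

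**Failure of (2).** If $\rho\le\sqrt{1-c}$, then $b=2$. The algorithm stops with $r=1$ and $p=2$, although the numerical rank is 2. Here $\delta_1=2$ and $\|W_2^{-1}\|^2=1/(1-\sin\phi)<40/39$, so

$$
3(p+1)\,\|W_2^{-1}\|\,\delta_1<19<t<\sigma_1 .
$$

This contradicts (2), by a factor that is unbounded as $t\to\infty$ and $\rho\to0$.

The second failure comes from normalizing a short column of $Z$, which magnifies its residual. Bischof and Hansen mention an optional test on column lengths that would exclude this run, but it is not part of their algorithm or of their theorem.

## 6 Conclusions

Under the residual condition (5), the bounds of Bischof and Hansen follow from the splitting (8) and Lemma 1, with smaller constants in (2) and (4). Without that condition, (2) and (3) can fail, but every completed run still satisfies the weaker bounds of Theorem 5. If the nullvectors are stored without rotation, the condition holds automatically and so do the published bounds.

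## References

[1] R. Armstrong, A. Buzali, and A. Damle. Structure-aware analyses and algorithms for interpolative decompositions. arXiv:2310.09452.

[2] C. H. Bischof and P. C. Hansen. A block algorithm for computing rank-revealing QR factorizations. *Numerical Algorithms*, 2:371–392, 1992.

[3] T. F. Chan. Rank revealing QR factorizations. *Linear Algebra and Its Applications*, 88/89:67–82, 1987.

[4] S. Chaturantabut and D. C. Sorensen. Nonlinear model reduction via discrete empirical interpolation. *SIAM Journal on Scientific Computing*, 32:2737–2764, 2010.

[5] A. Damle. Computing strong rank-revealing factorizations for matrices with orthonormal rows. arXiv:2607.13532, 2026.

[6] A. Damle, S. Glas, A. Townsend, and A. Yu. How to reveal the rank of a matrix? arXiv:2405.04330.

[7] L. V. Foster. Rank and null space calculations using matrix decomposition without column interchanges. *Linear Algebra and Its Applications*, 74:47–71, 1986.

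[8] G. H. Golub, V. Klema, and G. W. Stewart. Rank degeneracy and least squares problems. Technical Report TR-456, University of Maryland, 1976.

[9] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17:848–869, 1996.

[10] Y. P. Hong and C.-T. Pan. Rank-revealing QR factorizations and the singular value decomposition. *Mathematics of Computation*, 58:213–232, 1992.

[11] D. C. Sorensen and M. Embree. A DEIM induced CUR factorization. *SIAM Journal on Scientific Computing*, 38:A1454–A1482, 2016.

[12] D. B. Szyld. The many proofs of an identity on the norm of oblique projections. *Numerical Algorithms*, 42:309–323, 2006.
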